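# Zero-sum stochastic differential games with risk-sensitive cost and degenerate noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-sum games with long-run risk-sensitive cost for diffusions in $\mathbb R^d$ whose diffusion matrix may degenerate. The players have compact action sets and act on the drift within the range of that matrix. We assume a Lyapunov inequality, uniform in the actions, outside a compact set $K$. The strong Feller property is assumed only near $K$, and Hörmander's condition there suffices. We prove that the game has a value, that this value is a function of the initial state with finite range, and that one pair of stationary Markov strategies is a saddle point for all initial states. Under an additional irreducibility condition the value is constant, the principal eigenfunction of the Hamilton–Jacobi–Isaacs equation is unique, the stationary saddle points are exactly its mini-max selectors, and the normalized finite horizon values converge exponentially fast. The theorem of Biswas and Saha for non-degenerate diffusions is a special case.

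## 1. Introduction

Two players steer the diffusion
$$dX_t=\big(b_0(X_t)+\sigma(X_t)\theta(X_t,U^1_t,U^2_t)\big)\,dt+\sigma(X_t)\,dW_t$$
by choosing mixed actions from compact sets. The first player minimizes, and the second maximizes, the exponential growth rate of $\mathbb E\exp\int_0^Tc(X_t,U^1_t,U^2_t)\,dt$. When $\sigma$ is invertible, every controlled drift has the above form. In that case Biswas and Saha [8] solved the game for geometrically stable dynamics. They identified the value with the principal eigenvalue of the Hamilton–Jacobi–Isaacs (HJI) equation, proved uniqueness of the eigenfunction, and described all stationary saddle points.

Invertibility excludes even a particle whose acceleration is controlled and perturbed by noise. Our purpose is to remove it. We assume a Lyapunov inequality outside a compact set $K$, which is weaker than either stability condition in [8]. We ask the noise to have a smoothing effect only in a neighbourhood of $K$. Elsewhere it may vanish, and $\theta$ and $c$ need only be measurable in the state. Under these assumptions the results are, informally, the following.

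- *Value and saddle point.* The state space splits into finitely many layers. On each layer the game has a constant value, which is an eigenvalue of the HJI equation. The selectors of the eigenfunctions fit together into a stationary saddle point (Theorem 2.1). No irreducibility is needed, and the value can differ between layers.
- *Uniqueness and verification.* Under an irreducibility condition there is one layer and the eigenfunction is unique. A stationary strategy is optimal if and only if it is almost everywhere a selector, and its loss bounds its failure to be one (Theorem 2.2).
- *Convergence.* Under the same condition, the normalized finite horizon values converge exponentially fast to a multiple of the eigenfunction (Theorem 2.2).

We refer to [7] for a survey of ergodic risk-sensitive control. The zero-sum game was considered by Basu and Ghosh [6] and then in [8], which relies on the eigenvalue theory of [5]. Ghosh and Pradhan [15] treated reflected diffusions. For one player and non-degenerate noise, the stability assumptions have been relaxed in [4] and by Anugu and Pang [2]. The latter authors also proved an exponential rate for a relative value iteration [3], and mention zero-sum games as a possible extension. Degenerate noise has been studied for the risk-neutral ergodic criterion in [17, 21], and ergodic backward stochastic differential equations (BSDEs) are applied to one-player risk-sensitive control in [20]. Without control, exponential convergence of Feynman–Kac semigroups under Lyapunov and local regularity conditions is well developed; see [14, 18]. We know of no earlier version of the theorem in [8] for degenerate diffusions.

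The proof in [8] uses Dirichlet eigenfunctions, Harnack's inequality and the strong maximum principle, which are not available here. We work instead with the nonlinear semigroup of the finite horizon game. We construct it by BSDEs, following El Karoui and Hamadène [11]. Eigenfunctions are obtained by normalizing resolvents as they blow up, a classical device (cf. [22]). The layers resemble the class decomposition of nonnegative matrices, used for multiplicative decision chains in [24] and for quasi-stationary distributions in [9].

Two points need a separate argument. First, an eigenfunction vanishes on the lower layers, so it does not directly bound the cost paid by the minimizer. We handle this with a maximum principle on sets of small occupation time (Lemma 4.6). Second, the semigroup is in general neither convex nor concave, and does not commute with the addition of constants. Our convergence proof follows the drift and minorization pattern of Harris' theorem [19] (see [25] for nonlinear Markov semigroups), but proceeds by comparison with multiples of the eigenfunction.

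Section 2 contains the assumptions and main results. Section 3 treats the finite horizon game. Theorems 2.1 and 2.2 are proved in Sections 4 and 5.

**Notation.** $B_R$ is the open ball of radius $R$ about the origin, and $\tau_R$ is the exit time of $X$ from it. The indicator of $A$ is $\mathbf 1_A$. We write $\wedge,\vee$ for minimum and maximum, and $f^+=f\vee0$. The supremum of a nonnegative function over the empty set is $0$. The constant $C$ may change from line to line.

## 2. Settings and main results

Let $\mathbb U_1,\mathbb U_2$ be compact metric spaces and $\mathbb U=\mathbb U_1\times\mathbb U_2$. The data are
$$b_0:\mathbb R^d\to\mathbb R^d,\quad \sigma:\mathbb R^d\to\mathbb R^{d\times m},\quad \theta:\mathbb R^d\times\mathbb U\to\mathbb R^m,\quad c:\mathbb R^d\times\mathbb U\to\mathbb R,$$
and the controlled drift is $b=b_0+\sigma\theta$. We always assume the following.

**(A1)** *Local regularity.* $b_0$ and $\sigma$ are locally Lipschitz. The functions $\theta$ and $c$ are Borel in $x$, continuous in $u$, and bounded on each $B_R\times\mathbb U$.

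**(A2)** *Growth.* For some $C_0>0$ and all $x,u$,
$$\langle b_0(x),x\rangle^++\langle b(x,u),x\rangle^++\operatorname{tr}\sigma\sigma^{\mathsf T}(x)\le C_0(1+|x|^2).$$

Let $\tilde{\mathbb U}_i$ be the set of probability measures on $\mathbb U_i$. We extend $\theta,b,c$ to $\tilde{\mathbb U}_1\times\tilde{\mathbb U}_2$ by integration against the product measure, and put
$$\mathcal L^uf=\tfrac12\operatorname{tr}(\sigma\sigma^{\mathsf T}\nabla^2f)+b(\cdot,u)\cdot\nabla f .$$

We use the weak formulation. Let $W$ be an $m$-dimensional Wiener process with its augmented filtration $(\mathfrak F_t)$, and let $X$ solve the uncontrolled equation
$$dX_t=b_0(X_t)\,dt+\sigma(X_t)\,dW_t. \tag{2.1}$$
We write $\mathbb P_x,\mathbb E_x$ when $X_0=x$, and $P_t$ for the transition kernel. A strategy of player $i$ is a progressively measurable $\tilde{\mathbb U}_i$-valued process $U^i$. This includes all feedback strategies. A strategy is *stationary* if $U^i_t=v_i(X_t)$ for a Borel map $v_i$.

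For $U=(U^1,U^2)$ define
$$\Gamma_t=\Gamma^U_t=\exp\Big(\int_0^t\big(c-\tfrac12|\theta|^2\big)(X_s,U_s)\,ds+\int_0^t\theta(X_s,U_s)\cdot dW_s\Big),\qquad J_T(x,U)=\mathbb E_x[\Gamma^U_T]. \tag{2.2}$$
Since (A2) excludes explosion, the Girsanov density in (2.2) is a martingale. Under the measure it defines, $X$ has drift $b(X,U)$, and $J_T$ is the expectation of $\exp\int_0^Tc\,dt$. The payoff and the upper and lower values are
$$\mathcal E_x(U^1,U^2)=\limsup_{T\to\infty}\frac1T\log J_T(x,U),\qquad \overline\Lambda(x)=\inf_{U^1}\sup_{U^2}\mathcal E_x,\qquad \underline\Lambda(x)=\sup_{U^2}\inf_{U^1}\mathcal E_x .$$

**Condition 2.1.** There are $p>1$, $\alpha<\inf_x\overline\Lambda(x)$, a compact set $K$ and $\mathcal V\in C^2(\mathbb R^d)$ with $\mathcal V\ge1$ such that
$$\mathcal L^u\mathcal V(x)+p\,\big(c(x,u)-\alpha\big)\mathcal V(x)\le0\qquad\text{for }x\notin K,\ u\in\mathbb U. \tag{2.3}$$

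The restriction on $\alpha$ holds whenever $\alpha<\inf c$.

**Condition 2.2.** There is an open set $O\supset K$ on which $P_tf$ is continuous, for every $t>0$ and every bounded Borel $f$.

This holds if $\sigma\sigma^{\mathsf T}$ is positive definite on $O$. It also holds if $b_0,\sigma$ are smooth on $O$ and satisfy the parabolic Hörmander condition there. Indeed, in either case the generator agrees, on a small ball around a given point of $O$, with that of a strong Feller diffusion $\tilde P$ on $\mathbb R^d$: cut off the coefficients and add noise outside the ball. Then $\tilde P_sP_{t-s}f\to P_tf$ uniformly near that point as $s\downarrow0$.

The last condition is not used in Theorem 2.1.

**Condition 2.3.** There is $t_0>0$ such that $P_{t_0}(x,G)>0$ for all $x\in O$ and all nonempty open $G\subset O$. Also, for each $x\in\mathbb R^d$ there is $t$ with $P_t(x,O)>0$.

**Example 2.1.** In [8], $\sigma$ is invertible and $c\ge0$. Take $b_0=0$, $\theta=\sigma^{-1}b$ and $O=\mathbb R^d$. Outside a compact set, [8] assumes one of the following.

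- $\mathcal L^u\mathcal V\le-\gamma\mathcal V$, where $\sup c<\gamma$. Then (2.3) holds with $p>1$ and $\alpha<0$ chosen so that $p(\sup c-\alpha)\le\gamma$.
- $\mathcal L^u\mathcal V\le-\ell\,\mathcal V$, where $\ell\to\infty$ and $\limsup_{|x|\to\infty}\max_uc/\ell<1$. Then (2.3) holds with $\alpha=-1$, $p$ close to $1$ and $K$ large.

In the first case it is enough for us that $\limsup_{|x|\to\infty}\max_uc<\gamma+\inf\overline\Lambda$. This includes $\gamma=0$, $\mathcal V=1$, where the dynamics may be transient.

**Example 2.2.** Let $b_0(x)=Ax$ with $A$ a Hurwitz matrix, let $\sigma$ be constant, and let $\theta$ be bounded. Kalman's rank condition gives Conditions 2.2 and 2.3 with $O=\mathbb R^d$. This covers the kinetic system
$$dX^1=X^2dt,\qquad dX^2=\big(-X^1-X^2+\theta(X,U)\big)dt+dW.$$
Let $A^{\mathsf T}Q+QA=-I$ and $\mathcal V=\exp(\varepsilon\langle Qx,x\rangle)$. For small $\varepsilon$ we have $\mathcal L^u\mathcal V\le-\frac\varepsilon2|x|^2\mathcal V$ at infinity. So Condition 2.1 holds, with $p=3/2$ and $\alpha=-1$, whenever $0\le c\le C+\frac\varepsilon4|x|^2$.

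**Example 2.3.** Let $b_0(x)=-x$ and $\sigma(x)=(1-|x|)^+I$, and let $\theta,c$ be bounded. There is no noise outside $O=B_1$. For $\mathcal V=(1+|x|^2)^N$ we have $\mathcal L^u\mathcal V\le-\frac N2\mathcal V$ outside a closed ball $K\subset B_1$. Taking $N$ large, we see that Conditions 2.1–2.3 hold.

Under Condition 2.1, fix $\delta\in(0,\frac12(1-\frac1p)]$ so small that the inequality below holds, and set
$$\rho:=\alpha+2C_0\delta<\inf_x\overline\Lambda(x),\qquad \Psi(x):=\mathcal V(x)^{1/p}(1+|x|^2)^\delta. \tag{2.4}$$
Put $\|f\|_E=\sup_E|f|/\Psi$ and $\|f\|=\|f\|_{\mathbb R^d}$. Let $\mathfrak B$ be the space of Borel functions with $\|f\|<\infty$, and $\mathfrak B_+$ the cone of its nonnegative elements. For $f\in\mathfrak B$ let
$$S_Tf(x)=\inf_{U^1}\sup_{U^2}\mathbb E_x[\Gamma^U_Tf(X_T)].$$

Next we give a meaning to the HJI equation. Let
$$h(x,y,z,u)=c(x,u)y+\theta(x,u)\cdot z,\qquad H(x,y,z)=\min_{u_1\in\tilde{\mathbb U}_1}\max_{u_2\in\tilde{\mathbb U}_2}h=\max_{u_2\in\tilde{\mathbb U}_2}\min_{u_1\in\tilde{\mathbb U}_1}h,$$
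where the last equality is the minimax theorem [13]. A Borel set $E$ is *absorbing* if $P_t(x,E)=1$ for all $x\in E$ and $t\ge0$.

Let $\varphi,g$ be Borel functions, with $\varphi$ locally bounded. We say that $\mathcal G\varphi=g$ *on the absorbing set $E$* if there is a Borel map $\zeta_\varphi:E\to\mathbb R^m$ with the following property. For each $x\in E$ and $t\ge0$, almost surely, $\int_0^t(|\zeta_\varphi|^2+|g|)(X_s)\,ds<\infty$ and
$$\varphi(X_t)=\varphi(x)+\int_0^t\big(g-H(\cdot,\varphi,\zeta_\varphi)\big)(X_s)\,ds+\int_0^t\zeta_\varphi(X_s)\cdot dW_s. \tag{2.5}$$
The process $\zeta_\varphi(X)$ is determined $dt\otimes\mathbb P_x$-a.e. For $\varphi\in C^2$, Itô's formula gives $\zeta_\varphi=\sigma^{\mathsf T}\nabla\varphi$ and
$$\mathcal G\varphi=\min_{u_1}\max_{u_2}\big(\mathcal L^u\varphi+c(\cdot,u)\varphi\big).$$

The *defects* of stationary strategies relative to $\varphi$ are the nonnegative functions
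$$\Delta_{v_1}=\max_{u_2}h(\cdot,\varphi,\zeta_\varphi,v_1,u_2)-H(\cdot,\varphi,\zeta_\varphi),\qquad \Delta_{v_2}=H(\cdot,\varphi,\zeta_\varphi)-\min_{u_1}h(\cdot,\varphi,\zeta_\varphi,u_1,v_2).$$
We call $v_i$ a *selector* of $\varphi$ on a set if its defect vanishes there. Borel selectors exist by [1, Chapter 18].

**Theorem 2.1.** *Assume Conditions 2.1 and 2.2. There are finitely many absorbing sets $\mathbb R^d=E_0\supsetneq E_1\supsetneq\dots\supsetneq E_n=\emptyset$, numbers $\Lambda_1\ge\dots\ge\Lambda_n$ and functions $V_j\in\mathfrak B_+$ such that*
$$\mathcal GV_j=\Lambda_jV_j\ \text{ on }E_{j-1},\qquad V_j>0\ \text{ on }\Sigma_j:=E_{j-1}\setminus E_j,\qquad V_j=0\ \text{ on }E_j. \tag{2.6}$$
*They have the following properties.*

*(i) The game has a value: $\overline\Lambda(x)=\underline\Lambda(x)=\Lambda_j$ for $x\in\Sigma_j$.*

*(ii) Let $v_1^*,v_2^*$ be stationary strategies which, for each $j$, are selectors of $V_j$ on $\Sigma_j$. Then for all $j$, all $x\in\Sigma_j$ and all $U^1,U^2$,*
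$$\mathcal E_x(v_1^*,U^2)\le\mathcal E_x(v_1^*,v_2^*)=\Lambda_j\le\mathcal E_x(U^1,v_2^*).$$

For the second theorem put $\nu_x=\int_0^\infty e^{-t}P_t(x,\cdot)\,dt$, fix $x_0\in O$, and let $\nu=\nu_{x_0}$. The *losses* of stationary strategies are
$$\mathcal R_x(v_1)=\sup_{U^2}\mathcal E_x(v_1,U^2)-\overline\Lambda(x),\qquad \mathcal R_x(v_2)=\underline\Lambda(x)-\inf_{U^1}\mathcal E_x(U^1,v_2).$$
Since the game has a value, $(v_1,v_2)$ is a saddle point at $x$ exactly when both losses vanish.

**Theorem 2.2.** *Assume Conditions 2.1–2.3. Then $n=1$. Thus the value is a constant $\Lambda$, and $\mathcal GV=\Lambda V$ on $\mathbb R^d$ for a positive $V\in\mathfrak B$, which is continuous on $O$. Moreover:*

*(i) There are $C,\kappa_0>0$ and a map $\pi:\mathfrak B_+\to[0,\infty)$, with $\pi(f)>0$ whenever $\nu(f>0)>0$, such that*
$$\|e^{-\Lambda T}S_Tf-\pi(f)V\|\le Ce^{-\kappa_0T}\|f\|\qquad(f\in\mathfrak B_+,\ T\ge0). \tag{2.7}$$

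*(ii) If $v_1^*,v_2^*$ are selectors of $V$ on $\mathbb R^d$, then $e^{-\Lambda T}\sup_{U^2}J_T(x,v_1^*,U^2)$ and $e^{-\Lambda T}\inf_{U^1}J_T(x,U^1,v_2^*)$ have finite positive limits as $T\to\infty$, for every $x$.*

*(iii) Up to scaling, $(V,\Lambda)$ is the only eigenpair with a positive eigenfunction in $\mathfrak B$. Now let $\varphi\ge0$ satisfy $\mathcal G\varphi\le\lambda\varphi$ on $\mathbb R^d$, with no growth restriction. If $\varphi>0$, then $\lambda\ge\Lambda$. If $\lambda=\Lambda$, then $\varphi$ equals a constant multiple of $V$ both $\nu$-a.e. and everywhere on $O$.*

*(iv) Let $v$ be a stationary strategy of either player, with defect $\Delta_v$ relative to $V$, and let $x\in\mathbb R^d$. Then $\mathcal R_x(v)=0$ if and only if $\Delta_v=0$ $\nu$-a.e. Furthermore, for all $T,R>0$ and $q>1$ there is $C$, independent of $v$ and $x$, such that*
$$\inf_{y\in K}\Big(\mathbb E_y\int_0^{T\wedge\tau_R}(\Delta_v\wedge1)(X_t)\,dt\Big)^q\le C\,\mathcal R_x(v). \tag{2.8}$$

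**Corollary 2.1.** *Suppose that $m=d$, that $\sigma$ is invertible everywhere, and that Condition 2.1 holds. Then Theorem 2.2 applies with $O=\mathbb R^d$, and $\nu$ is equivalent to Lebesgue measure. We have $V\in W^{2,q}_{\rm loc}$ for all $q<\infty$, and $\zeta_V=\sigma^{\mathsf T}\nabla V$ a.e. If $b,c$ are locally Lipschitz in $x$, uniformly in $u$, then $V\in C^2$. In particular, [8, Theorem 2.1] follows.*

The next examples show the role of the hypotheses.

**Example 2.4.** The value in Theorem 2.1 need not be constant. Let $d=m=1$, $b_0(x)=1-x$, $\sigma(x)=|x|\wedge1$ and $c=M\mathbf 1_{[-2,-1]}$, with $\theta$ bounded. Choose $\mathcal V\ge1$ with $\mathcal V'(0)<0$ and $\mathcal V=x^2$ for large $|x|$. Then $\mathcal L^u\mathcal V\le-\varepsilon\mathcal V$ near $0$ and near infinity, for some $\varepsilon>0$. So Conditions 2.1 and 2.2 hold with $O=\mathbb R\setminus\{0\}$.

The set $[0,\infty)$ is absorbing, and the value on it is $0$. From $x<0$, under any strategies, the state stays in $[-2,-1]$ during $[1,T]$ with probability at least $C_xe^{-\mu T}$, where $\mu$ does not depend on $M$. Thus the value on $(-\infty,0)$ is positive once $M>\mu$.

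**Example 2.5.** Condition 2.2 cannot be omitted. If $\sigma=0$, $b_0(x)=-(|x|-1)^+x$ and $c=|x|\wedge1$, then Condition 2.1 holds, but the value on $B_1$ is $|x|$.

The inequality on $\alpha$ must be strict in Theorem 2.2. If $d=1$, $b=\sigma=1$ and $c=0$, then (2.3) holds with $\mathcal V=1$ and $\alpha=0=\Lambda$, but both $1$ and $e^{-2x}$ are eigenfunctions.

## 3. A finite horizon game

This section uses only (A1), (A2) and (2.3). Its main result is the following.

**Theorem 3.1.** *Let $\lambda\in\mathbb R$ and $f,g\in\mathfrak B$. There is a unique Borel function $(t,x)\mapsto S^{\lambda,g}_tf(x)$, equal to $f$ at $t=0$ and bounded in $\mathfrak B$ on bounded time intervals, with the following property. For all $x,T$, the process $S^{\lambda,g}_{T-t}f(X_t)$, $t\le T$, has a continuous modification $Y$ satisfying*
$$dY_t=-\big(H(X_t,Y_t,Z_t)-\lambda Y_t+g(X_t)\big)dt+Z_t\cdot dW_t \tag{3.1}$$
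*for some progressive $Z$ with $\int_0^T|Z_t|^2dt<\infty$ a.s. Moreover:*

*(i) $S^{\lambda,g}$ is a semigroup. Given $x,T$ and $f',g'\in\mathfrak B$, there is $U$ such that*
$$S_T^{\lambda,g}f(x)-S_T^{\lambda,g'}f'(x)=\mathbb E_x\Big[e^{-\lambda T}\Gamma^U_T(f-f')(X_T)+\int_0^Te^{-\lambda t}\Gamma^U_t(g-g')(X_t)\,dt\Big]. \tag{3.2}$$

*(ii) $S^{\lambda,0}_T=e^{-\lambda T}S_T$, and $S_T(af)=aS_Tf$ for $a\ge0$.*

*(iii) Let $E$ be absorbing and $\varphi\in\mathfrak B$. Then $\mathcal G\varphi=\lambda\varphi-g$ on $E$ if and only if $S_t^{\lambda,g}\varphi=\varphi$ on $E$ for all $t$.*

*(iv) Let $\varphi\ge0$ be locally bounded. If $\mathcal G\varphi\le\lambda\varphi-g$ and $f\le\varphi$ on an absorbing set $E$, then $S_t^{\lambda,g}f\le\varphi$ on $E$ for all $t$.*

By (3.2), these semigroups preserve order, and their values on an absorbing set depend only on the data on that set.

We begin with estimates that are uniform in the strategies. Let $\bar\Psi=(1+|x|^2)^\delta\Psi$. The function $(s,t)\mapsto s^{1/p}t^\varepsilon$ is concave for $0\le\varepsilon\le2\delta$. Also $\mathcal L^u(1+|x|^2)\le2C_0(1+|x|^2)$. Hence (2.3) and the chain rule give constants $\beta>0$ and $\bar\beta\ge(\rho+\beta)^+$ such that
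$$(\mathcal L^u+c)\Psi\le(\rho+\beta\mathbf 1_K)\Psi,\qquad(\mathcal L^u+c)\bar\Psi\le\bar\beta\bar\Psi. \tag{3.3}$$
By Itô's formula, $e^{-\bar\beta t}\Gamma_t\Psi(X_t)$ and $e^{-\bar\beta t}\Gamma_t\bar\Psi(X_t)$ are supermartingales, and
$$\mathbb E_x[\hat\Gamma_t\Psi(X_t)]\le e^{\rho t}\Psi(x),\qquad\text{where }\hat\Gamma_t:=\Gamma_t\exp\Big(-\beta\int_0^t\mathbf 1_K(X_s)\,ds\Big). \tag{3.4}$$
Let $|x|<R$ and let $\tau\le T$ be a stopping time. Optional stopping of the two supermartingales at $\tau_R$ gives
$$\mathbb E_x[\Gamma_\tau\Psi(X_\tau);\,\tau_R\le\tau]\le e^{\bar\beta T}(1+R^2)^{-\delta}\bar\Psi(x). \tag{3.5}$$
Since $\theta,c$ are bounded on $B_R$, we also have
$$\mathbb E_x[\Gamma_{\tau\wedge\tau_R}^{\,q}]\le C(q,R,T)\qquad(q\in\mathbb R). \tag{3.6}$$
By (3.5) and (3.6), the family $\{\Gamma_\tau\Psi(X_\tau):\tau\le T\}$ is uniformly integrable.

**Lemma 3.1.** *Let $K'$ be compact and $T,\eta>0$. There is $\kappa>0$ such that, for all $x\in K'$, $t\le T$, all $U$ and all Borel sets $A$:*

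*(a) if $P_t(x,A)\le\kappa$, then $\mathbb E_x[\Gamma_t(\Psi\mathbf 1_A)(X_t)]\le\eta$;*

*(b) if $P_t(x,A)\ge\eta$, then $\mathbb E_x[\Gamma_t\mathbf 1_A(X_t)]\ge\kappa$.*

*Proof.* By (3.5), (3.6) and the Cauchy–Schwarz inequality, the expectation in (a) is at most $C(1+R^2)^{-\delta}+C_RP_t(x,A)^{1/2}$ for large $R$. This proves (a).

For (b), use (A2) to choose $R$ with $\mathbb P_x(\tau_R\le T)\le\eta/2$ on $K'$. Then
$$(\eta/2)^2\le\mathbb P_x(X_t\in A,\ t<\tau_R)^2\le\mathbb E_x[\Gamma_t\mathbf 1_A(X_t)]\;\mathbb E_x[\Gamma_{t\wedge\tau_R}^{-1}],$$
and (3.6) applies. ∎

**Lemma 3.2.** *Let $k,g,Z$ be progressive processes, with $k$ bounded and $\int_0^T(|g_t|+|Z_t|^2)\,dt<\infty$ a.s. Suppose that*
$$dY_t=-\big(h(X_t,Y_t,Z_t,U_t)-k_tY_t+g_t\big)dt+Z_t\cdot dW_t .$$
*If $Y$ and $g$ are bounded below by $-C\Psi(X)$, then*
$$Y_0\ge\mathbb E_x\Big[e^{-\int_0^Tk}\,\Gamma_TY_T+\int_0^Te^{-\int_0^tk}\,\Gamma_tg_t\,dt\Big].$$
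*Equality holds if $|Y|,|g|\le C\Psi(X)$.*

*Proof.* By Itô's formula, the expression in brackets is a local martingale as a function of its terminal time. Its negative parts at stopping times are uniformly integrable, so Fatou's lemma gives the inequality. For the equality, apply this to $-Y$ as well. ∎

Lemma 3.2 applies to differences of solutions. Indeed, $H(x,y,z)-H(x,y',z')$ lies between the minimum and the maximum over $u$ of $h(x,y-y',z-z',u)$, and $\tilde{\mathbb U}_1\times\tilde{\mathbb U}_2$ is connected. By Filippov's implicit function theorem [1, Chapter 18], for progressive $(Y,Z)$ and $(Y',Z')$ there is therefore $U$ with
$$H(X,Y,Z)-H(X,Y',Z')=h(X,Y-Y',Z-Z',U). \tag{3.7}$$
From now on, processes such as $\varphi(X_t)$ in (2.5) are replaced by their continuous modifications. Bounds by multiples of $\Psi(X_t)$ then hold for all $t$ simultaneously.

*Proof of Theorem 3.1.* Uniqueness and (3.2) follow from (3.7) and Lemma 3.2. The semigroup property follows from uniqueness.

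For existence we use the following result [12, Theorems 2.1 and 4.1]. Suppose that the forward coefficients are bounded and Lipschitz and that the terminal function is bounded and Borel. Suppose also that the driver is Borel, uniformly Lipschitz in $(y,z)$, and bounded at $(y,z)=0$. Then the BSDE has a unique square integrable solution, and $Y_t$ is a Borel function of $(t,X_t)$ which does not depend on the initial point.

Choose Lipschitz functions $\mathbf 1_{B_n}\le\chi_n\le\mathbf 1_{B_{n+1}}$, and apply this result to the data
$$\chi_n^2b_0,\quad\chi_n\sigma,\quad\chi_n\theta,\quad\chi_n^2c,\quad\chi_nf,\quad\chi_ng.$$
We obtain $Y^n_t=\phi_n(T-t,X^n_t)$ and $Z^n$. The truncated operators are $\chi_n^2(\mathcal L^u+c)$, and $\chi_n^2(\mathcal L^u+c)\Psi\le\bar\beta\Psi$. Linearizing against the zero process therefore gives $|\phi_n(t,\cdot)|\le C_T\Psi$ for $t\le T$, uniformly in $n$.

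Let $n,n'\ge R>|x|$. Up to time $\tau_R$ we have $X^n=X^{n'}=X$, and both $Y^n$ and $Y^{n'}$ satisfy (3.1). Linearize their difference and stop at $T\wedge\tau_R$. By (3.5),
$$|\phi_n-\phi_{n'}|(T,x)\le C_T'(1+R^2)^{-\delta}\bar\Psi(x).$$
So $\phi_n$ converges locally uniformly in $(t,x)$, and $Y^n$ converges uniformly on $[0,T\wedge\tau_R]$. Itô's formula for $(Y^n-Y^{n'})^2$ then gives $\mathbb E_x\int_0^{T\wedge\tau_R}|Z^n-Z^{n'}|^2dt\to0$. The limit satisfies (3.1) up to each $\tau_R$, which proves existence.

(ii) Take $\lambda=0$ and $g=0$, and select a progressive saddle point $(U^{1*}_t,U^{2*}_t)$ of $h(X_t,Y_t,Z_t,\cdot)$. Along $(U^{1*},U^2)$ we have $h\le H$, and along $(U^1,U^{2*})$ we have $h\ge H$. Lemma 3.2, applied to $Y$ and to $-Y$, gives
$$\mathbb E_x\big[\Gamma_T^{(U^{1*},U^2)}f(X_T)\big]\le Y_0\le\mathbb E_x\big[\Gamma_T^{(U^1,U^{2*})}f(X_T)\big].$$
Thus $S^{0,0}=S$. The remaining claims follow from uniqueness and the positive homogeneity of $H$.

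(iv) The process $\varphi(X_t)-S^{\lambda,g}_{T-t}f(X_t)$ is bounded below by $-C\Psi(X_t)$ and has a nonnegative terminal value. By (3.7), Lemma 3.2 applies to it with $k=\lambda$ and source $\lambda\varphi-g-\mathcal G\varphi\ge0$.

(iii) The forward implication follows in the same way, from the equality case of Lemma 3.2. Conversely, let $\varphi$ be fixed on $E$. For $x\in E$, the process $Y=\varphi(X)$ then satisfies (3.1) on $[0,\infty)$. We must show that $Z_t=\zeta(X_t)$ for a Borel map $\zeta$ independent of $x$. Representations of this kind go back to [10]; here is a direct proof.

With $\arctan$ acting on each component, put
$$\zeta_n(x)=\mathbb E_x\Big[\arctan\Big(n\int_0^{1/n}Z_s\,ds\Big)\Big],\qquad x\in E.$$
The integral $\int_t^{t+1/n}Z_s\,ds$ is an increment of $\langle Y,W\rangle$. It is therefore the limit in probability of the sums $\sum_i(\varphi(X_{t_{i+1}})-\varphi(X_{t_i}))(W_{t_{i+1}}-W_{t_i})$ over uniform partitions. It follows that $\zeta_n$ is Borel and, by the Markov property, that
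$$\zeta_n(X_t)=\mathbb E_x\Big[\arctan\Big(n\int_t^{t+1/n}Z_s\,ds\Big)\,\Big|\,\mathfrak F_t\Big].$$
By Lebesgue differentiation and bounded convergence, for a.e. $t$ the right side tends to $\arctan Z_t$ a.s. Set $\zeta=\tan(\lim_n\zeta_n)$ where this is defined, and $\zeta=0$ elsewhere. ∎

## 4. Proof of Theorem 2.1

Conditions 2.1 and 2.2 are assumed from now on.

Substituting a stationary strategy $v$ of one player into $\theta$ and $c$ gives a new game, which we call the game *frozen at $v$*. It has the same process $X$ and satisfies (A1), (A2) and (2.3). Its upper value is $\sup_{U^2}\mathcal E_x(v_1,U^2)$ or $\inf_{U^1}\mathcal E_x(U^1,v_2)$, and its operator is given by
$$\mathcal G^{v_1}\varphi=\mathcal G\varphi+\Delta_{v_1},\qquad\mathcal G^{v_2}\varphi=\mathcal G\varphi-\Delta_{v_2}.$$
Section 3 and Lemmas 4.1–4.3 do not use the inequality in (2.4). They therefore apply to frozen games, with the same $\Psi,\rho,\beta$.

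We start with two maximum principles.

**Lemma 4.1.** *Let $\varepsilon\ge0$.*

*(a) Let $f,f'\in\mathfrak B$ with $f-f'\le\varepsilon\Psi$. If $S_sf\le S_sf'$ on $K$ for all $s\le t$, then $S_tf-S_tf'\le\varepsilon e^{\rho t}\Psi$ on $\mathbb R^d$.*

*(b) Let $\lambda>\rho$, $\varphi,\varphi'\in\mathfrak B$ and $w=\varphi-\varphi'$. Suppose that $\mathcal G\varphi-\mathcal G\varphi'\ge\lambda w-\varepsilon\Psi$ on an absorbing set $E$. Then for $x\in E$,*
$$w(x)\le\frac{\varepsilon\Psi(x)}{\lambda-\rho}+\beta\sup_U\int_0^\infty e^{-\lambda t}\,\mathbb E_x\big[\hat\Gamma_t(\mathbf 1_Kw^+)(X_t)\big]dt. \tag{4.1}$$
*In particular,*
$$\|w^+\|_E\le\frac{\varepsilon+\beta\sup_{K\cap E}w^+}{\lambda-\rho}. \tag{4.2}$$

*Proof.* (a) Apply (3.7) and Lemma 3.2 to $Y_s=(S_{t-s}f'-S_{t-s}f)(X_s)$, with $k=\beta\mathbf 1_K(X)$ and $g=kY\ge0$. Then use (3.4).

(b) Take $Y=-w(X)$ and $k=\lambda+\beta\mathbf 1_K(X)$. The source in Lemma 3.2 is at least $-(\varepsilon\Psi+\beta\mathbf 1_Kw^+)(X)$. By (3.4), the terminal term vanishes as $T\to\infty$, and both estimates follow. ∎

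The next lemma replaces interior elliptic estimates. Part (a) is a local form of the classical fact that a product of two strong Feller kernels is continuous in total variation [23, Chapter 1].

**Lemma 4.2.** *Let $K'\subset O$ be compact.*

*(a) For $t>0$, the family $\{P_tf:|f|\le1\}$ is equicontinuous on $K'$.*

*(b) For each $N$ there is a modulus of continuity $\omega$ with the following property. If $\mathcal G\varphi=g$ on an absorbing set $E$ and $\|\varphi\|_E,\|g\|_E\le N$, then $|\varphi(x)-\varphi(y)|\le\omega(|x-y|)$ for $x,y\in K'\cap E$.*

*Proof.* (a) Let $|f_n|\le1$ and $0<s<t$, and let $(y_j)$ be dense in $O$. By Condition 2.2, each measure $P_{t-s}(y,\cdot)$, $y\in O$, is absolutely continuous with respect to $\mu=\sum_j2^{-j}P_{t-s}(y_j,\cdot)$. By weak* compactness in $L^\infty(\mu)$, a subsequence of $P_{t-s}f_n$ converges pointwise on $O$. By a diagonal argument we may assume this for $s=t/2,t/3,\dots$

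The functions $g_n=\mathbf 1_O\sup_{k,l\ge n}|P_{t-s}(f_k-f_l)|$ decrease to $0$. For $k,l\ge n$,
$$\sup_{K'}|P_t(f_k-f_l)|\le\sup_{K'}P_sg_n+2\sup_{K'}P_s(\cdot,O^c).$$
The last term is small for small $s$. For fixed $s$, the first term tends to $0$ by Dini's theorem. So the family is relatively compact in $C(K')$.

(b) Extend $\varphi$ by $0$ outside $E$. By (3.7) and Lemma 3.2,
$$\varphi(x)=\mathbb E_x\Big[\Gamma_t\varphi(X_t)-\int_0^t\Gamma_sg(X_s)\,ds\Big]$$
for some $U$. Let $K'\subset B_R$, $x\in K'\cap E$ and $t\le1$. Then (3.5) gives
$$|\varphi(x)-P_t(\varphi\mathbf 1_{B_R})(x)|\le C(1+R^2)^{-\delta}+Ct+C_R\big(\mathbb E_x|\Gamma_{t\wedge\tau_R}-1|+\mathbb P_x(\tau_R\le t)\big).$$
Choosing first $R$ large and then $t$ small makes the right side arbitrarily small, uniformly in $x,U,\varphi,E$. Now apply (a). ∎

**Lemma 4.3.** *Let $E$ be absorbing, with $\sup_E\overline\Lambda>\rho$. There are $\lambda_E\in[\sup_E\overline\Lambda,\bar\beta]$ and $V\in\mathfrak B_+$ such that*
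$$\mathcal GV=\lambda_EV\ \text{ on }E,\qquad\sup_{K\cap E}V=1,\qquad\|V\|_E\le\frac{\beta}{\lambda_E-\rho}.$$
*The number $\lambda_E$ is nondecreasing in $E$.*

*Proof.* By (3.2), $S_t^{\lambda,\Psi}0>0$ for $t>0$. By the semigroup property, it therefore increases in $t$ to a limit $\varphi_\lambda\le\infty$. Put
$$I=\{\lambda:\|\varphi_\lambda\|_E<\infty\},\qquad\lambda_E=\inf I.$$
Clearly $\lambda_E$ is nondecreasing in $E$. By (3.2) and (3.3), $I\supset(\bar\beta,\infty)$. In the rest of the proof, functions on $E$ are extended by $0$.

Let $\lambda\in I$. By (3.2) and Lemma 3.1(a), $S_s^{\lambda,\Psi}$ is continuous under pointwise convergence on $E$ of sequences bounded in $\|\cdot\|_E$. Hence it fixes $\varphi_\lambda$ on $E$, and Theorem 3.1(iii) gives
$$\mathcal G\varphi_\lambda=\lambda\varphi_\lambda-\Psi\quad\text{on }E.$$
Let player 1 use a selector of $\varphi_\lambda$. For $x\in E$ and any $U^2$, Lemma 3.2 gives $\int_0^\infty e^{-\lambda t}\mathbb E_x[\Gamma_t\Psi(X_t)]\,dt\le\varphi_\lambda(x)$. Consequently, for $T\ge1$,
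$$J_T\le\mathbb E_x[\Gamma_T\Psi(X_T)]\le e^{\bar\beta}\int_{T-1}^T\mathbb E_x[\Gamma_t\Psi(X_t)]\,dt\le Ce^{\lambda T}.$$
This shows that $\lambda_E\ge\sup_E\overline\Lambda>\rho$.

Next put $\varepsilon=1/(2\|\varphi_\lambda\|_E)$. The function $\psi=2\varphi_\lambda$ satisfies
$$\mathcal G\psi=\lambda\psi-2\Psi\le(\lambda-\varepsilon)\psi-\Psi\quad\text{on }E.$$
By Theorem 3.1(iv), $\lambda-\varepsilon\in I$. Hence $\varepsilon\le\lambda-\lambda_E$, and $\|\varphi_\lambda\|_E\to\infty$ as $\lambda\downarrow\lambda_E$ in $I$.

Take such a sequence $\lambda_n$, and let $\psi_n=\varphi_{\lambda_n}/\|\varphi_{\lambda_n}\|_E$. Then $\mathcal G\psi_n=\lambda_E\psi_n-g_n$ on $E$, with $\|g_n\|_E\to0$. By Lemma 4.2(b), a subsequence is uniformly Cauchy on the totally bounded set $K\cap E$. By (4.2) it is Cauchy in $\|\cdot\|_E$.

Its limit $V\ge0$ has $\|V\|_E=1$. Passing to the limit in $\psi_n=S_t^{\lambda_E,g_n}\psi_n$ by (3.2), we obtain $\mathcal GV=\lambda_EV$ on $E$. Finally, (4.2) with $\varphi'=0$ gives $1\le\beta\sup_{K\cap E}V/(\lambda_E-\rho)$. It remains to rescale $V$. ∎

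**Lemma 4.4.** *There is a finite family $(E_j,V_j,\Lambda_j)$ satisfying (2.6), with $\Lambda_1\ge\dots\ge\Lambda_n>\rho$ and $E_n=\emptyset$. The strategies in Theorem 2.1(ii) are selectors of $V_j$ on all of $E_{j-1}$, for a suitable version of $\zeta_{V_j}$.*

*Proof.* Start from $E_0=\mathbb R^d$. If $E_{j-1}$ is nonempty and absorbing, Lemma 4.3 applies by (2.4) and gives $V_j$ and $\Lambda_j=\lambda_{E_{j-1}}$. Let $E_j=\{x\in E_{j-1}:V_j(x)=0\}$. For $x\in E_j$ and $t\ge0$, (3.2) gives $\mathbb E_x[\Gamma_tV_j(X_t)]=0$ for some $U$. Since $\Gamma_t>0$, the set $E_j$ is absorbing.

The numbers $\Lambda_j$ are nonincreasing and lie in $[\inf\overline\Lambda,\bar\beta]$. Hence the norms $\|V_j\|_{E_{j-1}}$ are bounded, and Lemma 4.2(b) gives one modulus $\omega$ for all $j$.

Choose $x_j\in K\cap E_{j-1}$ with $V_j(x_j)>1/2$. For $k>j$ we have $V_j(x_k)=0$, so $\omega(|x_j-x_k|)>1/2$. As $K$ is compact, the construction must end with $E_n=\emptyset$.

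By the occupation times formula, the martingale integrand of $V_j(X)$ vanishes a.e. on the set of times at which $V_j(X)=0$. We may thus take $\zeta_{V_j}=0$ on $E_j$. Every strategy is then a selector of $V_j$ on $E_j$. ∎

Fix $v_1^*,v_2^*$ as in Theorem 2.1(ii).

**Lemma 4.5.** *For $x\in\Sigma_j$ and every $U^1$, we have $\mathcal E_x(U^1,v_2^*)\ge\Lambda_j$.*

*Proof.* Let $U=(U^1,v_2^*)$. Lemma 3.2, applied to $-V_j(X)$, gives
$$e^{\Lambda_jT}V_j(x)\le\mathbb E_x[\Gamma_TV_j(X_T)]\le C\,\mathbb E_x[\Gamma_T\Psi(X_T)].$$
By (3.3), Itô's formula and Fatou's lemma,
$$\mathbb E_x[\Gamma_T\Psi(X_T)]\le e^{\rho T}\Psi(x)+\beta\max_K\Psi\int_0^Te^{\rho(T-t)}J_t(x,U)\,dt.$$
If $\mathcal E_x(U)<\Lambda_j$, then $J_t=O(e^{\lambda t})$ for some $\lambda\in(\rho,\Lambda_j)$. The right side is then $O(e^{\lambda T})$, which is impossible because $V_j(x)>0$. ∎

**Lemma 4.6.** *For $x\in\Sigma_j$ and every $U^2$, we have $\mathcal E_x(v_1^*,U^2)\le\Lambda_j$.*

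*Proof.* Suppose not. Lemma 4.3, applied on $E_{j-1}$ to the game frozen at $v_1^*$, gives $\lambda>\Lambda_j$ and $\Phi\in\mathfrak B_+$ with
$$\mathcal G^{v_1^*}\Phi=\lambda\Phi\ \text{ on }E_{j-1},\qquad\sup_{K\cap E_{j-1}}\Phi=1.$$
Let $k\ge j$ be the largest index for which $\Phi$ is not identically zero on $\Sigma_k$, and put $E=E_{k-1}$. Both $\Phi$ and $V_k$ vanish on $E_k$. By Lemma 4.4, $\mathcal G^{v_1^*}V_k=\Lambda_kV_k$ on $E$.

The sets $A_\varepsilon=\{y\in K\cap\Sigma_k:V_k(y)<\varepsilon\}$ decrease to $\emptyset$ as $\varepsilon\downarrow0$. By Condition 2.2 and Dini's theorem, $\sup_KP_t(\cdot,A_\varepsilon)\to0$ for each $t>0$. Lemma 3.1(a), (3.4) and dominated convergence then give
$$\eta(\varepsilon):=\beta\sup_{y\in K}\sup_U\int_0^\infty e^{-\lambda t}\,\mathbb E_y[\hat\Gamma_t\mathbf 1_{A_\varepsilon}(X_t)]\,dt\longrightarrow0 .$$

Fix $\varepsilon$ with $\eta(\varepsilon)<1$, and let $w=\Phi-V_k/\varepsilon$. Then $w\le0$ on $(K\cap E)\setminus A_\varepsilon$. Since $\lambda>\Lambda_k$,
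$$\mathcal G^{v_1^*}\Phi-\mathcal G^{v_1^*}(V_k/\varepsilon)\ge\lambda w\quad\text{on }E.$$
By (4.1), $\sup_{K\cap E}w^+\le\eta(\varepsilon)\sup_{K\cap E}w^+$. Thus $w\le0$ on $K\cap E$, and then on $E$ by (4.2).

Applying the frozen semigroup to $\Phi\le V_k/\varepsilon$ gives $e^{\lambda t}\Phi\le e^{\Lambda_kt}V_k/\varepsilon$ on $E$, for all $t$. So $\Phi=0$ on $E$, contrary to the choice of $k$. ∎

*Proof of Theorem 2.1.* Lemma 4.4 gives (2.6). Lemmas 4.5 and 4.6 give (ii), and (ii) implies (i). ∎

## 5. Proof of Theorem 2.2

We now assume Condition 2.3 as well. Note that $(t,x)\mapsto P_t(x,G)$ is lower semicontinuous when $G$ is open.

Call $(V,\Lambda)$ a *principal pair* of a game if $V\in\mathfrak B_+$, $\sup_KV>0$, $\Lambda>\rho$ and $\mathcal GV=\Lambda V$ on $\mathbb R^d$. By Lemma 4.3, the original game has one. So does any frozen game whose upper value exceeds $\rho$ at some point.

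**Lemma 5.1.** *(a) There is $T_0$ such that $P_t(x,G)>0$ for all $t\ge T_0$, $x\in O$ and nonempty open $G\subset O$.*

*(b) If $x\in O$ and $\nu_x(A)>0$, then $P_s(\cdot,A)\ge\eta$ on a nonempty open set $G\subset O$, for some $s,\eta>0$. The measures $\nu_x$, $x\in O$, are equivalent.*

*(c) In a principal pair, $V$ is continuous on $O$ and locally bounded away from $0$ on $\mathbb R^d$.*

*Proof.* (a) The set of times with the stated positivity property contains $t_0$ and is closed under addition. Let $G_0$ be a ball with closure in $O$. For all small $s$ we have $P_s(\cdot,O)>0$ on $G_0$, so the set contains $2t_0+s$. It thus contains an interval, and hence a half-line.

(b) The first claim follows from Condition 2.2. The second follows from the first and (a).

(c) Continuity follows from Lemma 4.2(b). So $G=\{y\in O:V(y)>\varepsilon\}$ is open and nonempty for small $\varepsilon$. Given $x$, Condition 2.3 provides $t$ with $P_t(x,G)>0$. Then $P_t(\cdot,G)$ is bounded away from $0$ near $x$. Now use $V=e^{-\Lambda t}S_tV$, (3.2) and Lemma 3.1(b). ∎

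Lemmas 5.2–5.5 concern any game, original or frozen, with a principal pair. Subtracting a constant from $c$ shifts $\rho$, $\Lambda$ and all payoffs equally, and leaves defects and losses unchanged. We may therefore normalize so that
$$\Lambda=0,\qquad\rho=-\gamma<0,\qquad\|V\|=1.$$
Then $S_t(aV)=aV$ for $a\ge0$. By (3.2) and (3.4),
$$\|S_tf-S_tf'\|\le e^{\beta t}\|f-f'\|. \tag{5.1}$$

The first step shows that an error of size $\varepsilon\Psi$ changes the coefficient of $V$ by only $O(\varepsilon)$, uniformly in time.

**Lemma 5.2.** *There is $C_1>0$ such that, for $f\in\mathfrak B_+$ and $a,\varepsilon,t\ge0$,*
$$f\le aV+\varepsilon\Psi\ \Longrightarrow\ S_tf\le(a+C_1\varepsilon)V+\varepsilon e^{-\gamma t}\Psi,$$
$$f\ge aV-\varepsilon\Psi\ \Longrightarrow\ S_tf\ge(a-C_1\varepsilon)^+V-\varepsilon e^{-\gamma t}\Psi.$$

*Proof.* Let $C=e^\beta\max_K(\Psi/V)$. In the first case, (5.1) gives $S_sf\le(a+C\varepsilon)V$ on $K$ for $s\le1$. By Lemma 4.1(a),
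$$S_tf\le(a+C\varepsilon)V+\varepsilon e^{-\gamma t}\Psi\qquad(t\le1).$$
In the second case $S_sf\ge(a-C\varepsilon)^+V$ on $K$ for $s\le1$, and Lemma 4.1(a) gives the corresponding lower bound. Iteration over unit time intervals proves the lemma with $C_1=C/(1-e^{-\gamma})$. ∎

The second step shows that a gain on a set which the process visits produces a lasting gain in that coefficient.

**Lemma 5.3.** *Let $G\subset O$ be nonempty and open, and let $s,\eta>0$. There are $\kappa\in(0,\frac12]$ and $T_2$ with the following property. If $P_s(\cdot,A)\ge\eta$ on $G$, $a,\xi\ge0$ and $t\ge T_2$, then*
$$S_t(aV+\xi V\mathbf 1_A)\ge(a+\kappa\xi)V-\xi e^{-\gamma(t-T_2)}\Psi.$$
*If also $\xi\le a$, then*
$$S_t(aV-\xi V\mathbf 1_A)\le(a-\kappa\xi)V+\xi e^{-\gamma(t-T_2)}\Psi.$$

*Proof.* Choose $L>0$ with $C_1e^{-\gamma L}\le1/2$, and put $T_1=T_0+s$ and $T_2=T_1+L$. For $x\in K$ and $t\in[T_1,T_2]$ we have $P_t(x,A)\ge\eta P_{t-s}(x,G)$. By Lemma 5.1(a) and lower semicontinuity, this is bounded below by a positive constant independent of $A$. The same is then true of $P_t(x,A\cap B_R)$ for a large $R$. By Lemmas 3.1(b) and 5.1(c), there is $\kappa\in(0,\frac12]$, independent of $A$ and $U$, such that
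$$\mathbb E_x[\Gamma_t(V\mathbf 1_A)(X_t)]\ge2\kappa V(x)\qquad(x\in K,\ T_1\le t\le T_2).$$

Let $f=aV+\xi V\mathbf 1_A$. By (3.2), $S_tf\ge(a+2\kappa\xi)V$ on $K$ for $t\in[T_1,T_2]$. Also $S_{T_1}f\ge aV\ge(a+2\kappa\xi)V-2\kappa\xi\Psi$ everywhere. Lemma 4.1(a) gives
$$S_{T_2}f\ge(a+2\kappa\xi)V-2\kappa\xi e^{-\gamma L}\Psi.$$
The error is proportional to $\kappa$. By Lemma 5.2 and the choice of $L$, it reduces the coefficient of $V$ by at most $\kappa\xi$. This proves the first inequality.

The second is proved in the same way with the signs reversed, using $a-2\kappa\xi\ge0$. ∎

**Lemma 5.4.** *Estimate (2.7) holds. Moreover, if $a\ge0$ and $f\in\mathfrak B_+$ satisfy $f\ge aV$ and $\nu(f>aV)>0$, then $\pi(f)>a$.*

*Proof.* By Lemma 4.2(a), there is a ball $G\subset O$ around $x_0$ on which $|P_1(\cdot,A)-P_1(x_0,A)|\le1/4$ for every Borel set $A$. Hence, for every $A$, either $P_1(\cdot,A)\ge1/4$ on $G$ or $P_1(\cdot,A^c)\ge1/4$ on $G$. Take $\kappa,T_2$ from Lemma 5.3 with $s=1$ and $\eta=1/4$, and set $\vartheta=1-\kappa/4$.

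Choose $T_3\ge T_2$, and then $r>0$, so that
$$\varepsilon_1:=e^{-\gamma(T_3-T_2)}+re^{\beta T_3}\le\frac{\kappa}{8C_1}.$$
Then choose $T_4$ with $\varepsilon_1e^{-\gamma T_4}\le r\vartheta$. Say that $f\in\mathfrak B_+$ has *width* $\ell$ if, for some $a\ge0$,
$$aV-r\ell\Psi\le f\le(a+\ell)V+r\ell\Psi.$$
We claim that $S_{T_3+T_4}f$ then has width $\vartheta\ell$.

Let $\tilde f=(f\vee aV)\wedge(a+\ell)V$ and $A=\{\tilde f\ge(a+\ell/2)V\}$. Then $\|f-\tilde f\|\le r\ell$, and
$$aV+\tfrac\ell2V\mathbf 1_A\le\tilde f\le(a+\ell)V-\tfrac\ell2V\mathbf 1_{A^c}.$$
Lemma 5.3 applies to at least one of these two bounds. For the other, use $aV\le S_t\tilde f\le(a+\ell)V$. Together with (5.1), this gives $a'\ge0$ such that
$$a'V-\varepsilon_1\ell\Psi\le S_{T_3}f\le\big(a'+(1-\tfrac\kappa2)\ell\big)V+\varepsilon_1\ell\Psi.$$
Now apply Lemma 5.2 for time $T_4$. The coefficients of $V$ then differ by at most $(1-\kappa/2+2C_1\varepsilon_1)\ell\le\vartheta\ell$, and the error is at most $r\vartheta\ell\Psi$. This proves the claim.

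Choose $t_*\ge0$ with $e^{-\gamma t_*}\le rC_1$. By Lemma 5.2, $S_{t_*}f$ has width $C_1\|f\|$ for every $f\in\mathfrak B_+$. At time $t_n=t_*+n(T_3+T_4)$ the width is therefore $C_1\vartheta^n\|f\|$. One more use of Lemma 5.2 gives numbers $a_n\ge0$ with
$$\|S_tf-a_nV\|\le C\vartheta^n\|f\|\qquad\text{for all }t\ge t_n.$$
So $a_n$ converges geometrically to a limit $\pi(f)$, and (2.7) follows.

For the last assertion, the set $A=\{f\ge(a+\xi)V\}$ has $\nu(A)>0$ for some $\xi>0$. Lemmas 5.1(b) and 5.3 then give $\pi(f)>a$. ∎

**Lemma 5.5.** *Assertion (ii) of Theorem 2.2 holds in every game with a principal pair $(V,\Lambda)$. In particular, such a game has value $\Lambda$ at every point.*

*Proof.* If $v_i^*$ is a selector of $V$, then $(V,\Lambda)$ is also a principal pair of the game frozen at $v_i^*$. Apply Lemma 5.4 with $f=1$ to the two frozen games. ∎

We return to the original game, normalized as above.

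**Lemma 5.6.** *Assertion (iii) of Theorem 2.2 holds.*

*Proof.* If $0<\varphi\in\mathfrak B$ and $\mathcal G\varphi=\lambda\varphi$, then $e^{\lambda t}\varphi=S_t\varphi\to\pi(\varphi)V$, with $\pi(\varphi)>0$. Thus $\lambda=0$ and $\varphi=\pi(\varphi)V$.

Now let $\varphi\ge0$ and $\mathcal G\varphi\le\lambda\varphi$. Put $a=\inf\varphi/V$ and $f=\varphi\wedge(a+1)V\in\mathfrak B_+$. Theorem 3.1(iv) gives $S_tf\le e^{\lambda t}\varphi$. If $\varphi>0$, then $\pi(f)>0$, and so $\lambda\ge0$.

If $\lambda=0$, we obtain $\pi(f)V\le\varphi$, so that $\pi(f)\le a$. Since $f\ge aV$, Lemma 5.4 shows that $\varphi=aV$ $\nu$-a.e. For $x\in O$ this also holds $\nu_x$-a.e. The continuous modifications of $\varphi(X)$ and $aV(X)$ therefore coincide under $\mathbb P_x$. At time $0$ this gives $\varphi(x)=aV(x)$. ∎

**Lemma 5.7.** *Assertion (iv) of Theorem 2.2 holds.*

*Proof.* Put $\varepsilon=\mathcal R_x(v)$. The upper value at $x$ of the game frozen at $v$ is $\lambda=\varepsilon$ if $v$ belongs to player 1, and $\lambda=-\varepsilon$ otherwise.

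If $\varepsilon>\gamma/2$, then (2.8) is trivial. Suppose that $\varepsilon\le\gamma/2$. Then $\lambda>\rho$, so the frozen game has a principal pair. By Lemma 5.5, this pair has the form $(V',\lambda)$, and $v$ has loss $\varepsilon$ at every initial point.

Let $(\varphi,\varphi')=(V,V')$ for player 1 and $(\varphi,\varphi')=(V',V)$ for player 2, and put $w=\varphi-\varphi'$. By Lemma 5.1(c), we can scale $V'$ so that $w\le0$ on $K$ and $w(y)=0$ for some $y\in K$. For both players,
$$\mathcal G^v\varphi-\mathcal G^v\varphi'=\lambda w+\Delta_v-\varepsilon V.$$
Since $V\le\Psi$ and $\lambda-\rho\ge\gamma/2$, estimate (4.2) gives $w\le2\varepsilon\Psi/\gamma$.

Apply (3.7) and Lemma 3.2 to $Y=-w(X)$, started at $y$, with $k=\lambda$. For some $U$,
$$\mathbb E_y\int_0^Te^{-\lambda t}\Gamma_t\Delta_v(X_t)\,dt\le\mathbb E_y\Big[e^{-\lambda T}\Gamma_Tw(X_T)+\varepsilon\int_0^Te^{-\lambda t}\Gamma_tV(X_t)\,dt\Big]\le C_T\,\varepsilon, \tag{5.2}$$
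where $C_T$ does not depend on $v$ or $x$. Hölder's inequality gives
$$\Big(\mathbb E_y\int_0^{T\wedge\tau_R}(\Delta_v\wedge1)(X_t)\,dt\Big)^q\le\Big(\mathbb E_y\int_0^T\Gamma_t\Delta_v(X_t)\,dt\Big)\Big(\mathbb E_y\int_0^{T\wedge\tau_R}\Gamma_t^{-1/(q-1)}dt\Big)^{q-1}.$$
So (2.8) follows from (5.2) and (3.6). If $\varepsilon=0$, then (5.2) for all $T$ shows that $\Delta_v=0$ $\nu_y$-a.e., and hence $\nu$-a.e.

Conversely, suppose that $\Delta_v=0$ $\nu$-a.e. Then $v$ agrees $\nu$-a.e. with a selector $v^*$ of $V$ on $\mathbb R^d$. The processes $v(X)$ and $v^*(X)$ agree $dt\otimes\mathbb P_{x_0}$-a.e., so $\mathcal R_{x_0}(v)=0$. By the first part of the proof, the loss is then $0$ at every point. ∎

*Proof of Theorem 2.2.* The pair $(V_1,\Lambda_1)$ of Lemma 4.4 is a principal pair. By Lemma 5.1(c), $V_1$ is positive everywhere and continuous on $O$, so $n=1$. Assertions (i)–(iv) are Lemmas 5.4–5.7. ∎

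*Proof of Corollary 2.1.* A non-explosive diffusion with locally Lipschitz coefficients and invertible $\sigma$ is strong Feller and has positive transition densities. This gives the first assertions, and $V$ is continuous on $\mathbb R^d$.

Fix a ball $B$ and $q>d$, and consider the problem
$$\tfrac12\operatorname{tr}(\sigma\sigma^{\mathsf T}\nabla^2\varphi)+b_0\cdot\nabla\varphi+H(x,V(x),\sigma^{\mathsf T}\nabla\varphi)=\Lambda V\ \text{ in }B,\qquad\varphi=V\ \text{ on }\partial B.$$
The nonlinear term is uniformly Lipschitz in $\nabla\varphi$, is bounded at $\nabla\varphi=0$, and does not involve $\varphi$ itself. For smooth boundary data, the problem is solvable by the Leray–Schauder theorem, the Alexandrov maximum principle and the $W^{2,q}$ estimates [16, Chapters 9 and 11]. Uniform approximation of the boundary data then gives a solution $\varphi\in W^{2,q}_{\rm loc}(B)\cap C(\bar B)$.

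By the Itô–Krylov formula and (3.7), the process $Y=(V-\varphi)(X)$ satisfies $dY=-\theta(X,U)\cdot Z\,dt+Z\cdot dW$ until $X$ leaves $B$. After the Girsanov transformation it is a bounded martingale, and it vanishes at the exit time, which is a.s. finite. Thus $V=\varphi$ in $B$, and $\zeta_V=\sigma^{\mathsf T}\nabla V$ a.e. If $b,c$ are locally Lipschitz, then $\min\max(b\cdot\nabla V+cV)$ is locally Hölder continuous, and Schauder theory gives $V\in C^2$.

It remains to compare with [8], whose hypotheses are covered by Example 2.1. Here $X$ and $W$ generate the same filtration, so our strategies are the feedback controls of that paper. Its saddle points are defined through $\inf_x\mathcal E_x$ rather than $\mathcal E_x$, and a saddle point at every $x$ is one in that sense too.

Conversely, let $(v_1,v_2)$ be a stationary saddle point in the sense of [8]. Testing against $v_1^*$ and $v_2^*$ shows that its payoff is $\Lambda$, so $\mathcal R_x(v_2)=0$. By Lemma 5.5, the game frozen at $v_1$ has a stationary reply with payoff $\Lambda+\mathcal R_x(v_1)$ at every initial point. Hence $\mathcal R_x(v_1)=0$ as well, and Theorem 2.2(iv) applies. ∎
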